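\documentclass{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\addtokomafont{disposition}{\rmfamily}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CBP}{\mathcal{C}_{\mathrm{BP}^*_1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\bd}{bd}

\begin{document}

\title{A Direct Proof of the Symmetric Bishop-Phelps Cone Separation Theorem in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
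\begin{abstract}
We give a short proof of the theorem of Garc\'ia-Casta\~no, Günther, Melguizo Padial and Tammer on the symmetric separation of two (not necessarily convex) cones by a Bishop-Phelps cone in a real normed space. The original proof applies a non-symmetric separation theorem twice and draws on earlier results about augmented dual cones. Ours uses only the Hahn-Banach theorem and the openness of one set of parameters. The same set yields the non-symmetric theorem and the reduction to the boundaries of the cones. Its convexity shows that separation in both orders amounts to strong linear separation, with no convexity or compactness assumption on the cones.
\end{abstract}

\noindent\textbf{Mathematics subject classifications (MSC 2020):} 46A22, 46N10, 90C29, 90C48

\section{Introduction}\label{sec:intro}

Scalarization methods for nonconvex vector optimization often rest on a \textbf{cone separation theorem}, in which a conical surface plays the part that a hyperplane plays for convex sets (see, e.g., \cite{GMP}, \cite{GKT1,GKT2}, \cite{Henig}, \cite{Kas}). We first recall the separation concepts of Garc\'ia-Casta\~no, Günther, Melguizo Padial and Tammer \cite{GGMT}.

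Let $(X,\|\cdot\|)$ be a real normed space with dual $(X^*,\|\cdot\|_*)$, closed unit ball $\mathbb{B}_X$ and unit sphere $\mathbb{S}_X$. Put $\RR_+:=[0,\infty)$ and $\PP:=(0,\infty)$. A cone is a set $D\subseteq X$ with $0_X\in D=\RR_+\cdot D$, and it is non-trivial if $\{0_X\}\ne D\ne X$. In the whole paper, $C$ and $K$ are arbitrary cones different from $\{0_X\}$.

\begin{definition}[\cite{GGMT}]
Let $\mathcal{N}(C,K)$ be the family of closed, convex cones $\mathfrak{C}\subseteq X$ with
\[
C\setminus\{0_X\}\subseteq\intt\mathfrak{C}\quad\text{and}\quad K\cap\mathfrak{C}=\{0_X\}.
\]
Its members separate $C$ and $K$ \textbf{strictly in a non-symmetric way}. The members of $\mathcal{S}(C,K):=\mathcal{N}(C,K)\cup\mathcal{N}(K,C)$ separate them \textbf{strictly in a symmetric way}. For a family $\mathcal{C}$ of cones, put $\mathcal{N}(C,K\mid\mathcal{C}):=\mathcal{C}\cap\mathcal{N}(C,K)$ and $\mathcal{S}(C,K\mid\mathcal{C}):=\mathcal{C}\cap\mathcal{S}(C,K)$.
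\end{definition}

For $(x^*,\alpha)\in X^*\times\RR$, the cone
\[
C(x^*,\alpha):=\{x\in X\mid x^*(x)\ge\alpha\|x\|\}
\]
is closed, and it is convex if $\alpha\ge0$. For $0<\alpha<\|x^*\|_*$ it is a \textbf{Bishop-Phelps cone} \cite{BP} with non-empty interior. With a cone $D$ one associates its \textbf{norm-base} $B_D:=D\cap\mathbb{S}_X$, the convex sets $S_D:=\conv B_D$ and $S_D^0:=\conv(B_D\cup\{0_X\})$, and the \textbf{augmented dual cone}
\[
D^{a+}:=\{(x^*,\alpha)\in X^*\times\RR_+\mid D\subseteq C(x^*,\alpha)\}.
\]
The separating cones are taken from the families
\[
\CBP(D):=\{C(x^*,\alpha)\mid(x^*,\alpha)\in\cor D^{a+}\},\qquad \CBP(C,K):=\CBP(C)\cup\CBP(K),
\]
where $\cor$ denotes the algebraic interior (core).

The idea of obtaining a separating cone by applying the Hahn-Banach theorem to convex hulls of norm-bases is due to Kasimbeyli \cite[Th.~4.3]{Kas}, who treated closed cones in reflexive spaces. Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese \cite[Th.~3.1]{GMP} reached general normed spaces by means of a positive distance condition. Günther, Khazayel and Tammer \cite[Th.~3.2, Lem.~5.2]{GKT2} described $\cor D^{a+}$ and related it to separation. All these results are non-symmetric. The main theorem of \cite{GGMT}, Theorem~4.6 there, is the symmetric equivalence
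\[
0_X\notin\cl(S_C-S_K)\iff\mathcal{S}(C,K\mid\CBP(C,K))\ne\emptyset,
\]
together with explicit intervals of admissible $\alpha$ and invariance under taking closures. It is deduced from two non-symmetric theorems, which in turn depend on \cite{GKT2}. We know of no other proof. The later papers \cite{GM1} and \cite{PKFY} quote the non-symmetric theorems of \cite{GMP} and \cite{Kas} as tools, while \cite{GM2} separates by finite unions of cones.

Our aim is to prove the full symmetric theorem directly. We work with the set
\[
U=\Bigl\{(x^*,\alpha)\in X^*\times\RR\Bigm|\sup_{B_K}x^*<\alpha<\inf_{B_C}x^*\Bigr\},
\]
in which $\alpha$ may have either sign. The argument has three steps:
\begin{itemize}
\item By the Hahn-Banach theorem, $U\neq\emptyset$ exactly when $0_X\notin\cl(S_C-S_K)$.
\item The set $U$ is open, so if it is non-empty it contains a pair with $\alpha\ne0$.
\item The parts of $U$ with $\alpha>0$ and $\alpha<0$ are open subsets of $C^{a+}$ and $-K^{a+}$, so they lie in the cores of these sets.
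\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:pairs} set up this argument. Section~\ref{sec:main} completes the proof of the main theorem (Theorem~\ref{th:sym}) and then derives its companions, including the non-symmetric theorem. Section~\ref{sec:bd}, which is not needed for the main theorem, shortens the reduction to the boundaries of the cones. Section~\ref{sec:concl} concludes. No result from the literature on cone separation is used in any proof.

\section{Preliminaries in Real Normed Spaces}\label{sec:prelim}

\subsection{Cores and linear separation}

A point $z$ belongs to the core of a subset $\Omega$ of a linear space if, for every direction $v$, there is $\varepsilon>0$ with $z+[0,\varepsilon]\cdot v\subseteq\Omega$. In a normed space such as $X^*\times\RR$, every open subset of $\Omega$ therefore lies in $\cor\Omega$. A real interval $(a,b)$ is understood to be empty if $a\ge b$.

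We use the Hahn-Banach theorem in the following standard form.

\begin{proposition}\label{prop:HB}
For non-empty convex sets $A,B\subseteq X$, one has $0_X\notin\cl(A-B)$ if and only if $\sup_Bx^*<\inf_Ax^*$ for some $x^*\in X^*$.
\end{proposition}

\begin{proof}
The origin lies outside a non-empty closed convex set if and only if some $x^*\in X^*$ has a positive infimum on that set \cite[Th.~3.4(b)]{Rudin}. On $\cl(A-B)$ this infimum equals $\inf_Ax^*-\sup_Bx^*$.
\end{proof}

\subsection{Norm-bases and augmented dual cones}

For a cone $D\ne\{0_X\}$ and $x^*\in X^*$, put
\[
m_D(x^*):=\inf_{B_D}x^*,\qquad M_D(x^*):=\sup_{B_D}x^*=-m_D(-x^*).
\]
Both numbers lie in $[-\|x^*\|_*,\|x^*\|_*]$. The functions $m_D$ and $M_D$ are continuous, because $|x^*(x)-y^*(x)|\le\|x^*-y^*\|_*$ on $\mathbb{S}_X$. By positive homogeneity,
\begin{equation}\label{eq:m}
\alpha\le m_D(x^*)\iff D\subseteq C(x^*,\alpha)\qquad(\alpha\in\RR).
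\end{equation}
Since $C(x^*,\alpha)$ is closed, this gives
\begin{equation}\label{eq:cl}
m_{\cl D}=m_D\quad\text{and}\quad M_{\cl D}=M_D.
\end{equation}
It also gives
\begin{equation}\label{eq:dual}
D^{a+}=\{(x^*,\alpha)\mid0\le\alpha\le m_D(x^*)\}.
\end{equation}
At a core point of this set, $\alpha$ can be moved slightly up and down. Hence
\begin{equation}\label{eq:core}
(x^*,\alpha)\in\cor D^{a+}\ \Longrightarrow\ 0<\alpha<m_D(x^*).
\end{equation}
In particular, the members of $\CBP(D)$ are Bishop-Phelps cones.

\section{On Separation Conditions and the Set of Separating Pairs}\label{sec:pairs}

We say that $(x^*,\alpha)\in X^*\times\RR$ is a \textbf{separating pair} for $(C,K)$ if
\begin{equation}\label{eq:sep}
x^*(k)<\alpha<x^*(c)\quad\text{for all }k\in B_K,\ c\in B_C.
\end{equation}
This is the normalized form of the condition used in \cite{GGMT}, namely $x^*(k)+\alpha\|k\|>0>x^*(c)+\alpha\|c\|$ for all non-zero $k\in-K$ and $c\in-C$.

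\begin{remark}\label{rem:geom}
Suppose that $\alpha\ge0$ and $x^*>\alpha$ on $B_C$. By \eqref{eq:core}, this holds for $(x^*,\alpha)\in\cor C^{a+}$. The closed convex cone $C(x^*,\alpha)$ then contains $C\setminus\{0_X\}$ in its interior, so it is not in $\mathcal{N}(K,C)$. It meets $K$ only at $0_X$ exactly when $x^*<\alpha$ on $B_K$. For such a pair, therefore,
\[
\eqref{eq:sep}\iff C(x^*,\alpha)\in\mathcal{N}(C,K)\iff C(x^*,\alpha)\in\mathcal{S}(C,K).
\]
\end{remark}

The theorems of \cite{GGMT} involve the three intervals below. Their second descriptions hold because taking the closed convex hull of a set changes neither the infimum nor the supremum of $x^*$:
\begin{align*}
I(x^*)&:=\Bigl(\sup_{\cl S_K}x^*,\ \inf_{\cl S_C}x^*\Bigr)=\bigl(M_K(x^*),\,m_C(x^*)\bigr),\\
I^+(x^*)&:=\Bigl(\sup_{\cl S^0_K}x^*,\ \inf_{\cl S_C}x^*\Bigr)=I(x^*)\cap\PP,\\
I^-(x^*)&:=\Bigl(\sup_{\cl S_K}x^*,\ \inf_{\cl S^0_C}x^*\Bigr)=I(x^*)\cap(-\PP).
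\end{align*}
Thus they are the sections at $x^*$ of the sets
\[
U=U(C,K):=\{(x^*,\alpha)\mid M_K(x^*)<\alpha<m_C(x^*)\},\qquad U^\pm:=\{(x^*,\alpha)\in U\mid\pm\alpha>0\}.
\]
These sets are open, since $M_K$ and $m_C$ are continuous. Every $(x^*,\alpha)\in U$ satisfies \eqref{eq:sep}, and so has $x^*\ne0_{X^*}$. The reflection $(x^*,\alpha)\mapsto(-x^*,-\alpha)$ exchanges the roles of $C$ and $K$ in \eqref{eq:sep}, and maps $U^-(C,K)$ onto $U^+(K,C)$. In this notation, Proposition~\ref{prop:HB} reads
\begin{equation}\label{eq:HB}
U\ne\emptyset\iff0_X\notin\cl(S_C-S_K),\qquad U^+\ne\emptyset\iff0_X\notin\cl(S_C-S_K^0).
\end{equation}

The next proposition is all we need to know about cores.

\begin{proposition}\label{prop:key}
The sets $U^+$ and $U^-$ have these properties:
\begin{itemize}
\item[$1^\circ$] $U^+\subseteq\cor C^{a+}$ and $U^-\subseteq-\cor K^{a+}$.
\item[$2^\circ$] If $\cor C^{a+}$ (respectively, $-\cor K^{a+}$) contains a separating pair, then $U^+\ne\emptyset$ (respectively, $U^-\ne\emptyset$).
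\end{itemize}
\end{proposition}

\begin{proof}
By reflection, it suffices to treat $U^+$.

$1^\circ$. The set $U^+$ is open, and it is contained in $C^{a+}$ by \eqref{eq:dual}.

$2^\circ$. For such a pair $(x^*,\alpha)$, \eqref{eq:sep} gives $M_K(x^*)\le\alpha$ and \eqref{eq:core} gives $0<\alpha<m_C(x^*)$. Hence $(x^*,\alpha+\varepsilon)\in U^+$ for small $\varepsilon>0$.
\end{proof}

\section{On Strict Separation by Bishop-Phelps Cones}\label{sec:main}

\subsection{The symmetric case}

We can now prove the main theorem.

\begin{theorem}[{\cite[Th.~4.6]{GGMT}}]\label{th:sym}
For cones $C,K\ne\{0_X\}$ in a real normed space, these statements are equivalent:
\begin{itemize}
\item[$1^\circ$] $0_X\notin\cl(S_C-S_K)$.
\item[$2^\circ$] For some $x^*\in X^*\setminus\{0_{X^*}\}$, the interval $I(x^*)$ is non-empty and every $\alpha\in I(x^*)$ satisfies \eqref{eq:sep}.
\item[$3^\circ$] For some $x^*\in X^*$, at least one of the following holds:
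\begin{itemize}
\item[(a)] $I^+(x^*)\ne\emptyset$, and every $\alpha\in I^+(x^*)$ satisfies $(x^*,\alpha)\in\cor C^{a+}$ and \eqref{eq:sep};
\item[(b)] $I^-(x^*)\ne\emptyset$, and every $\alpha\in I^-(x^*)$ satisfies $(x^*,\alpha)\in-\cor K^{a+}$ and \eqref{eq:sep}.
\end{itemize}
\item[$4^\circ$] Some $(x^*,\alpha)\in(\cor C^{a+})\cup(-\cor K^{a+})$ satisfies \eqref{eq:sep}, that is, $\mathcal{S}(C,K\mid\CBP(C,K))\ne\emptyset$.
\end{itemize}
Each of them is also equivalent to its counterpart for the pair $(\cl C,\cl K)$.
\end{theorem}

\begin{proof}
The two forms of $4^\circ$ agree by Remark~\ref{rem:geom}, applied to $(C,K)$ and to $(K,C)$. We show that every statement is equivalent to $U\ne\emptyset$. For $1^\circ$ this is \eqref{eq:HB}, and for $2^\circ$ it is the definition of $U$.

If the open set $U$ is non-empty, it contains a pair $(x^*,\alpha)$ with $\alpha\ne0$. Then $I^+(x^*)$ or $I^-(x^*)$ is non-empty, and Proposition~\ref{prop:key}~($1^\circ$) gives $3^\circ$. Trivially $3^\circ$ implies $4^\circ$, and $4^\circ$ implies $U\ne\emptyset$ by Proposition~\ref{prop:key}~($2^\circ$).

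Finally, $U(\cl C,\cl K)=U(C,K)$ by \eqref{eq:cl}.
\end{proof}

\begin{remark}
The Hahn-Banach step is the same as in \cite{GGMT}. Some such step is unavoidable, since for two opposite rays the theorem produces a functional that does not vanish on them. The rest of the proof in \cite{GGMT} is replaced as follows.
\begin{itemize}
\item The two non-symmetric theorems \cite[Ths.~4.1, 4.2]{GGMT} are not used, nor is the four-way equivalence \cite[Lem.~5.2]{GKT2} on which they rely.
\item Openness of $U$ replaces both the three-case argument of \cite[Prop.~3.3]{GGMT} and the appeal to the description of the core in \cite[Th.~3.2]{GKT2}.
\item Closedness of $C(x^*,\alpha)$ replaces \cite[Lem.~2.3]{GGMT} and the closure parts of \cite[Props.~3.2, 3.5]{GGMT}. As the cones are allowed to equal $X$, their closures need not be checked for non-triviality.
\end{itemize}
We claim no novelty for the elementary facts of Section~\ref{sec:prelim}. In particular, \eqref{eq:core} is one inclusion of \cite[Th.~3.2]{GKT2}, and the estimate behind the continuity of $m_D$ occurs in the proof of \cite[Th.~2.1]{GKT2}. The use of negative $\alpha$ to exchange the cones comes from \cite[Th.~4.2]{GGMT}.
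\end{remark}

The version under weak compactness follows at once. Writing $\cl_w$ for the weak closure, put $D^{aw\#}:=\{(x^*,\alpha)\in X^*\times\RR_+\mid x^*>\alpha\text{ on }\cl_wB_D\}$. Remark~\ref{rem:geom} applies to the pairs in $C^{aw\#}$ as well.

\begin{corollary}[{\cite[Th.~4.7]{GGMT}}]\label{cor:weak}
The condition $0_X\notin\cl(S_C-S_K)$ implies each of these statements:
\begin{itemize}
\item[$1^\circ$] $(\cl S_C)\cap(\cl S_K)=\emptyset$.
\item[$2^\circ$] Some $(x^*,\alpha)\in C^{aw\#}\cup(-K^{aw\#})$ with $\alpha\ne0$ satisfies \eqref{eq:sep}.
\end{itemize}
Conversely, the condition follows from $1^\circ$ if one of $\cl S_C$ and $\cl S_K$ is weakly compact. If both are weakly compact, it follows from $2^\circ$, even when $\alpha=0$ is allowed.
\end{corollary}

\begin{proof}
The condition clearly implies $1^\circ$. Since $x^*\ge m_C(x^*)$ on $\cl_wB_C$, we have $U^+\subseteq C^{aw\#}$, and likewise $U^-\subseteq-K^{aw\#}$. This gives $2^\circ$.

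For the converses, recall that closed convex sets are weakly closed \cite[Th.~3.12]{Rudin}. If one of the two sets is weakly compact, then $\cl S_C-\cl S_K$ is closed, and $1^\circ$ says that it omits $0_X$. Now let both be weakly compact and, by reflection, let the separating pair lie in $C^{aw\#}$. Then $x^*$ attains its minimum on $\cl_wB_C\subseteq\cl S_C$. Hence $M_K(x^*)\le\alpha<m_C(x^*)$ and $U\ne\emptyset$.
\end{proof}

\subsection{The non-symmetric case}

Keeping only the part $U^+$ of $U$ gives the non-symmetric theorem. Its mirror image \cite[Th.~4.2]{GGMT} follows by reflection.

\begin{theorem}[{\cite[Th.~4.1]{GGMT}}]\label{th:nonsym}
For cones $C,K\ne\{0_X\}$, these statements are equivalent:
\begin{itemize}
\item[$1^\circ$] $0_X\notin\cl(S_C-S_K^0)$.
\item[$2^\circ$] For some $x^*\ne0_{X^*}$, the interval $I^+(x^*)$ is non-empty and every $\alpha\in I^+(x^*)$ satisfies $(x^*,\alpha)\in\cor C^{a+}$ and \eqref{eq:sep}.
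\item[$3^\circ$] For some $x^*\ne0_{X^*}$ and $0<\delta_1<\delta_2$, every $\alpha\in(\delta_1,\delta_2)$ satisfies $(x^*,\alpha)\in\cor C^{a+}$ and \eqref{eq:sep}.
\item[$4^\circ$] Some $(x^*,\alpha)\in\cor C^{a+}$ satisfies \eqref{eq:sep}, that is, $\mathcal{N}(C,K\mid\CBP(C))\ne\emptyset$.
\end{itemize}
Each of them is also equivalent to its counterparts for $(\cl C,\cl K)$ and $(\cl(\conv C),\cl K)$.
\end{theorem}

\begin{proof}
The two forms of $4^\circ$ agree by Remark~\ref{rem:geom}. By \eqref{eq:HB} and Proposition~\ref{prop:key},
\[
1^\circ\iff U^+\ne\emptyset\ \Longrightarrow\ 2^\circ\ \Longrightarrow\ 3^\circ\ \Longrightarrow\ 4^\circ\ \Longrightarrow\ U^+\ne\emptyset.
\]
Taking closures does not change $U^+$, by \eqref{eq:cl}. For $\alpha>0$, \eqref{eq:m} shows that $\alpha<m_C(x^*)$ holds exactly when $C$ lies in one of the closed convex cones $C(x^*,\beta)$ with $\beta>\alpha$. Hence replacing $C$ by $\cl(\conv C)$ does not change $U^+$ either.
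\end{proof}

So far we have used only that $U$ is open. Its convexity characterizes separation in both orders.

\begin{corollary}\label{cor:both}
For cones $C,K\ne\{0_X\}$, these statements are equivalent:
\begin{itemize}
\item[$1^\circ$] $0_X\notin\cl(S_C-S_K^0)\cup\cl(S_C^0-S_K)$.
\item[$2^\circ$] $\mathcal{N}(C,K\mid\CBP(C))\ne\emptyset$ and $\mathcal{N}(K,C\mid\CBP(K))\ne\emptyset$.
\item[$3^\circ$] Some $x^*\in X^*$ satisfies $\sup_{\cl S_K}x^*<0<\inf_{\cl S_C}x^*$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:HB}, Theorem~\ref{th:nonsym} and reflection, $1^\circ$ and $2^\circ$ each say that $U$ has points on both sides of the hyperplane $\alpha=0$. Statement $3^\circ$ says that $U$ meets this hyperplane. These properties are equivalent for an open convex set, and $U$ is convex because $M_K$ is convex and $m_C$ is concave.
\end{proof}

\begin{remark}
In \cite[Prop.~4.2]{GGMT}, the implication from our $1^\circ$ to our $3^\circ$ is obtained for convex cones with $\cl S_C$ and $\cl S_K$ weakly compact. Corollary~\ref{cor:both} removes both assumptions.
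\end{remark}

\section{Reduction to the Boundaries of the Cones}\label{sec:bd}

By \cite[Props.~3.2, 3.5]{GGMT}, the distance conditions in Theorems~\ref{th:sym} and~\ref{th:nonsym} can be tested on $\bd C$ and $\bd K$ when $C\cap K=\{0_X\}$. We show that the whole set $U$ is then determined by the boundaries. The tool is the classical radial projection onto the boundary of a convex body.

\begin{lemma}\label{lem:cap}
If $|\alpha|<\|x^*\|_*$, then the cap $\Gamma:=\{x\in\mathbb{S}_X\mid x^*(x)<\alpha\}$ is connected.
\end{lemma}

\begin{proof}
Choose $p$ with $\|p\|<1$ and $x^*(p)=\alpha$. Let $\mu$ be the Minkowski functional of $\mathbb{B}_X-p$, a bounded, closed, convex neighborhood of $0_X$. It is continuous and positive away from $0_X$, and $\mu(v)=1$ exactly when $p+v\in\mathbb{S}_X$. Thus $v\mapsto p+v/\mu(v)$ maps the convex set $\{v\mid x^*(v)<0\}$ continuously onto $\Gamma$.
\end{proof}

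If $\dim X\ge2$, then $X\setminus\{0_X\}$ is connected, so the boundary of a non-trivial cone is a cone different from $\{0_X\}$.

\begin{proposition}\label{prop:bd}
Let $\dim X\ge2$, and let $C$ and $K$ be non-trivial cones with $C\cap K=\{0_X\}$. Then $U(\bd C,\bd K)=U(C,K)$.
\end{proposition}

\begin{proof}
Shrinking the cones enlarges $U$, so $U(C,K)=U(\cl C,\cl K)\subseteq U(\bd C,\bd K)$.

Conversely, let $M_{\bd K}(x^*)<\alpha<m_{\bd C}(x^*)$. Then $|\alpha|<\|x^*\|_*$. The cap $\Gamma$ of Lemma~\ref{lem:cap} is connected and misses $\bd C$, so it either lies in $C$ or misses $C$. Since
\[
m_K(x^*)=m_{\cl K}(x^*)\le M_{\bd K}(x^*)<\alpha,
\]
the cap contains a point of $B_K$, and this point is not in $C$. Hence $\Gamma\cap C=\emptyset$, that is, $\alpha\le m_C(x^*)$. By reflection, $M_K(x^*)\le\alpha$. The same reasoning applies to all values close to $\alpha$, so both inequalities are strict.
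\end{proof}

\begin{corollary}[{\cite[Props.~3.2, 3.5]{GGMT}}]\label{cor:bd}
Let $C$ and $K$ be non-trivial cones, $C'\in\{\cl C,\bd C\}$ and $K'\in\{\cl K,\bd K\}$. Then
\begin{align*}
0_X\notin\cl(S_C-S_K)&\iff0_X\notin\cl(S_{C'}-S_{K'})\ \text{ and }\ C\cap K=\{0_X\},\\
0_X\notin\cl(S_C-S^0_K)&\iff0_X\notin\cl(S_{C'}-S^0_{K'})\ \text{ and }\ C\cap K=\{0_X\}.
\end{align*}
\end{corollary}

\begin{proof}
Each left-hand side forces $B_C\cap B_K=\emptyset$, so we may assume $C\cap K=\{0_X\}$. If $\dim X=1$, the cones are opposite rays, their boundaries have empty norm-bases, and all the conditions hold. Otherwise
\[
U(C,K)\subseteq U(C',K')\subseteq U(\bd C,\bd K)=U(C,K),
\]
and \eqref{eq:HB} gives both equivalences.
\end{proof}

\begin{remark}
Connectedness also underlies the proof in \cite[Lems.~2.1, 2.5]{GGMT}, where polygonal paths are constructed separately for $\alpha\le0$ and $\alpha>0$. For the convex side of the separating surface in $\RR^N$, a segment argument appears in \cite[Lem.~2.6]{PKFY}. Projecting from a point of the hyperplane $x^*=\alpha$ treats both signs at once.
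\end{remark}

\section{Conclusions}\label{sec:concl}

The three kinds of separation considered in \cite{GGMT} correspond to three properties of one open convex set $U\subseteq X^*\times\RR$. Symmetric separation means that $U$ is non-empty. Non-symmetric separation means that $U$ meets the half-space $\alpha>0$. Separation in both orders means that $U$ meets the hyperplane $\alpha=0$. The symmetric theorem can therefore be proved without first developing the non-symmetric theory, and its invariance under passage to closures or boundaries comes from the invariance of $U$ itself.

\begin{thebibliography}{99}

\bibitem{BP} E.~Bishop and R.~R.~Phelps, The support functionals of a convex set, in: \emph{Convexity}, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963, 27--35.

\bibitem{GGMT} F.~Garc\'ia-Casta\~no, C.~Günther, M.~A.~Melguizo Padial and C.~Tammer, Symmetric and non-symmetric cone separation via Bishop-Phelps cones in normed spaces, arXiv:2503.10184 (2025).

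\bibitem{GM1} F.~Garc\'ia-Casta\~no and M.~\'A.~Melguizo-Padial, Separation of regular co-radiant sets via inner approximating sequences, radial profile functions and applications to optimization, arXiv:2607.10727 (2026).

\bibitem{GM2} F.~Garc\'ia-Casta\~no and M.~\'A.~Melguizo-Padial, Directionally fine families of cones: construction principles, approximation, and separation, arXiv:2609.15337 (2026).

\bibitem{GMP} F.~Garc\'ia-Casta\~no, M.~\'A.~Melguizo-Padial and G.~Parzanese, Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization, \emph{Math. Methods Oper. Res.} 97 (2023); arXiv:2401.07352.

\bibitem{GKT1} C.~Günther, B.~Khazayel and C.~Tammer, Nonlinear cone separation theorems in real topological linear spaces, arXiv:2212.06293 (2022).

\bibitem{GKT2} C.~Günther, B.~Khazayel and C.~Tammer, Nonlinear strict cone separation theorems in real normed spaces, arXiv:2303.06392 (2023).

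\bibitem{Henig} M.~I.~Henig, A cone separation theorem, \emph{J. Optim. Theory Appl.} 36 (1982), 451--455.

\bibitem{Kas} R.~Kasimbeyli, A nonlinear cone separation theorem and scalarization in nonconvex vector optimization, \emph{SIAM J. Optim.} 20 (2010), 1591--1619.

\bibitem{PKFY} J.-W.~Peng, R.~Kasimbeyli, F.~Flores-Baz\'an and J.-C.~Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844 (2026).

\bibitem{Rudin} W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\end{thebibliography}

\end{document}
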